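\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dS}[1]{d(#1,S)}
\newcommand{\avg}{\tfrac1m\sum_{i=1}^m}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newenvironment{Proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\title{How Much Can More Local Steps Hurt?\\ Sharp Bounds for Distributed Over-Parameterized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local gradient descent with model averaging converges for any number of local steps when the local losses are smooth, convex and share a minimizer. The known bounds suggest that additional local steps then save communication. We show that on a fixed problem they can cost communication, and we determine how much. If one round with $T$ local steps contracts the distance to the solution set by a factor $\cos\theta$, then one round with any $T'\ge T$ steps contracts it by $\cos(\theta/2)$. This is sharp for every $\theta$, although nothing is lost when $T=1$. The number of rounds needed to pass from distance $R$ to distance of order $\epsilon$ can grow by a factor of about $2\log(R/\epsilon)$ and no more, and here even the constant $2$ is sharp. The upper bounds include $T'=\infty$ and do not involve the dimension, the number of nodes, the conditioning or the heterogeneity. The matching examples are piecewise quadratic losses on which gradient descent reflects or sorts its input.
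\end{abstract}

\section{Introduction}
\label{sec:intro}
In distributed learning, $m$ nodes cooperate to minimize
\[
f(x)=\avg f_i(x),\qquad f_i:\R^d\to\R,
\]
and node $i$ has access only to $f_i$. In one round of model averaging~\cite{mcmahan}, node $i$ takes $T_i$ gradient descent (GD) steps of size $\eta_i$ from the current model, and the server averages the results. Communication is usually the expensive part, so one would like to take $T_i$ large. For heterogeneous losses this introduces a bias, and the available guarantees pay for it with small step sizes or similarity assumptions~\cite{khaled,patel}.

Zhang and Li~\cite{zhangli} observed that the bias disappears when the local losses have a common minimizer, as they do for over-parameterized models. They proved convergence for all $T_i$, including $T_i=\infty$. They also asked whether more local work always means fewer rounds, and answered yes, because every local step adds a negative term to their descent inequality. Later work in this regime includes linear rates for strongly convex problems~\cite{koloskova}, convex rates that are tight in the worst case and improve with $T_i$ for similar losses~\cite{qin}, and minimax complexity bounds~\cite{novoselov}.

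These results concern upper bounds, or worst cases over a class of problems. They do not say whether a problem that happens to be solved quickly with $T$ local steps is still solved quickly with $T'\ge T$. For quadratic losses it is, because a round is then a gradient step on an explicit surrogate~\cite{charleskonecny} whose Hessian increases with $T$. For other convex losses a round need not be a gradient step on any function~\cite{charlesrush}, and we know of no comparison. We therefore fix the problem and ask:
\begin{itemize}
\item \textbf{Question 1}: \emph{How much can extra local steps worsen the contraction factor of a round?}
\item \textbf{Question 2}: \emph{How much can they increase the number of rounds needed for a given accuracy?}
\end{itemize}
We work in the convex setting of~\cite{zhangli}, with step sizes at most $1/L_i$.

\begin{Assumption}
\label{ass}
Each $f_i$ is convex and $L_i$-smooth, and $0<\eta_i\le 1/L_i$. The sets $S_i=\arg\min f_i$ have a non-empty intersection $S\ne\R^d$. We normalize $\min f_i=0$.
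\end{Assumption}

For $T=(T_1,\dots,T_m)\in\{1,2,\dots,\infty\}^m$, one round is the map
\[
M_T=\avg G_i^{T_i},\qquad G_i(x)=x-\eta_i\nabla f_i(x),\qquad G_i^\infty=\lim_{t\to\infty}G_i^t .
\]
Fix $x^*\in S$. The two questions concern the quantities
\[
\rho_T=\sup_{x\notin S}\frac{\dS{M_Tx}}{\dS{x}},\qquad
N_T(R,\epsilon)=\inf\big\{n:\ \dS{M_T^nx}\le\epsilon\text{ whenever }\|x-x^*\|\le R\big\}.
\]
In Sec~\ref{sec:upper} we prove that, whenever $T\le T'$ and $0<2\epsilon<R$,
\begin{equation}
\label{eq:main}
\rho_{T'}\le\sqrt{\frac{1+\rho_T}{2}},\qquad
N_{T'}(R,2\epsilon)\le\Big\lceil 2\big(N_T(R,\epsilon)+1\big)\big(1+\log\tfrac R\epsilon\big)\Big\rceil .
\end{equation}
We also prove that $\rho_T\le\rho_1$ for all $T\ge2$. In Sec~\ref{sec:lower} we show that the first bound in~\eqref{eq:main} is sharp for every value of $\rho_T$, and that the second is sharp including its leading constant. In particular, solving the local problems exactly can need arbitrarily many times more rounds than stopping early. Sec~\ref{sec:tradeoff} applies the bounds to the choice of $T$.

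The upper bounds come from comparing a round with the proximal average~\cite{bauschke} of the functions $\eta_iT_if_i$. Methods with \emph{proximal} local steps have been analyzed through the closely related sum of Moreau envelopes~\cite{pathak,li}, for which they are exact gradient methods. Local GD has no such description, but two inequalities survive and they turn out to be enough.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $P_K$ is the projection onto a closed convex set $K$, and $d(x,K)=\|x-P_Kx\|$. Inequalities between vectors $T$ are coordinatewise, and a scalar $T$ means that all $T_i$ equal it. We set $\infty\cdot0=0$, and $\log$ is the natural logarithm.

\section{Upper Bounds for Convex Losses}
\label{sec:upper}
Assumption~\ref{ass} is in force throughout. We use the standard inequalities for smooth convex functions~\cite[Theorem 2.1.5]{nesterov}. They imply that each $G_i$ is nonexpansive. Define
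\[
E_T(y)=\inf\Big\{\avg\big(\|z_i-y\|^2+2\eta_iT_if_i(z_i)\big)\ :\ \avg z_i=y\Big\}\in[0,\infty].
\]
This is twice the proximal average mentioned above. Unlike $M_T$, it depends on $T$ in a transparent way:
\begin{equation}
\label{eq:mono}
E_T\le\lambda E_{T'}\qquad\text{whenever }\lambda\ge1\text{ and }T\le\lambda T'.
\end{equation}
The next lemma ties $E_T$ to the algorithm from both sides.

\begin{Lemma}
\label{lm:key}
The map $M_T$ is well defined and nonexpansive. For all $x,y\in\R^d$ and $p\in S$,
\begin{align}
\|M_Tx-p\|^2+E_T(M_Tx)&\le\|x-p\|^2,\label{eq:progress}\\
\|M_Tx-y\|^2&\le\|x-y\|^2+E_T(y).\label{eq:escape}
\end{align}
In particular,
\begin{equation}
\label{eq:dist}
\dS{M_Tx}^2+E_T(M_Tx)\le\dS{x}^2 .
\end{equation}
\end{Lemma}

\begin{Proof}
Let $g=\nabla f_i(x)$. We have $f_i(G_ix)\le f_i(x)-\frac{\eta_i}{2}\|g\|^2$ and $f_i(x)\le f_i(z)+\langle g,x-z\rangle$ for every $z$. Hence
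\[
\|G_ix-z\|^2+2\eta_if_i(G_ix)\le\|x-z\|^2+2\eta_if_i(z).
\]
We sum this along $t$ steps and use that $f_i$ does not increase along them:
\begin{equation}
\label{eq:local}
\|G_i^tx-z\|^2+2\eta_itf_i(G_i^tx)\le\|x-z\|^2+2\eta_itf_i(z).
\end{equation}
Taking $z\in S_i$ shows that $f_i(G_i^tx)\to0$ and that the distance to each point of $S_i$ is non-increasing. So the local iterates have a cluster point in $S_i$ and converge to it. Thus $G_i^\infty$ exists, is nonexpansive, and satisfies~\eqref{eq:local} with $t=\infty$.

Put $y_i=G_i^{T_i}x$. Averaging~\eqref{eq:local} with $z=p$ gives
\[
\|M_Tx-p\|^2+\avg\big(\|y_i-M_Tx\|^2+2\eta_iT_if_i(y_i)\big)\le\|x-p\|^2,
\]
which implies~\eqref{eq:progress}. Next, let $z_1,\dots,z_m$ have mean $y$, and use~\eqref{eq:local} with $z=z_i$ at node $i$:
\[
\|M_Tx-y\|^2\le\avg\|y_i-z_i\|^2\le\|x-y\|^2+\avg\big(\|z_i-y\|^2+2\eta_iT_if_i(z_i)\big).
\]
The infimum over the $z_i$ gives~\eqref{eq:escape}. Finally,~\eqref{eq:dist} follows from~\eqref{eq:progress} with $p=P_Sx$.
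\end{Proof}

\paragraph{Remark:} The lemma explains why a comparison is possible. If a round with $T'$ steps makes little progress, then by~\eqref{eq:dist} it ends at a point $y$ where $E_{T'}$ is small. By~\eqref{eq:mono}, $E_T(y)$ is small for every $T\le T'$. By~\eqref{eq:escape}, the method with $T$ steps then needs many rounds to move away from $y$.

\subsection{A Half-Angle Law for the Contraction Factor}
Let $\mu_T=\inf_{y\notin S}E_T(y)/\dS{y}^2\in[0,\infty]$.

\begin{Theorem}
\label{th:half}
For every $T$,
\begin{equation}
\label{eq:twosided}
\rho_T^2\le\frac1{1+\mu_T}\qquad\text{and}\qquad\mu_T\ge\frac{1-\rho_T}{1+\rho_T}.
\end{equation}
Consequently, if $\lambda\ge1$ and $T\le\lambda T'$, then
\begin{equation}
\label{eq:half}
1-\rho_{T'}^2\ge\frac{1-\rho_T}{2\lambda},\qquad\text{and hence}\qquad 1-\rho_{T'}\ge\frac{1-\rho_T}{4\lambda}.
\end{equation}
In particular, if $T\le T'$ and $\rho_T=\cos\theta$ with $\theta\in[0,\pi/2]$, then $\rho_{T'}\le\cos(\theta/2)$.
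\end{Theorem}

\begin{Proof}
The first inequality in~\eqref{eq:twosided} follows from~\eqref{eq:dist}. For the second we may assume that $\rho:=\rho_T<1$. Fix $y\notin S$. As in Browder's approximation of fixed points~\cite{browder}, let $x$ be the fixed point of the contraction $x\mapsto(1-\rho)y+\rho M_Tx$. Then $x-y=\rho(M_Tx-y)$, so~\eqref{eq:escape} gives
\[
E_T(y)\ge(1-\rho^2)\|M_Tx-y\|^2 .
\]
Since $d(\cdot,S)$ is convex,
\[
\dS{M_Tx}\le\rho\,\dS{x}\le\rho(1-\rho)\dS{y}+\rho^2\dS{M_Tx},
\]
that is, $\dS{M_Tx}\le\frac{\rho}{1+\rho}\dS{y}$. It follows that $\|M_Tx-y\|\ge\frac1{1+\rho}\dS{y}$, and so $E_T(y)\ge\frac{1-\rho}{1+\rho}\dS{y}^2$. This proves~\eqref{eq:twosided}.

Now put $\nu=\frac{1-\rho_T}{1+\rho_T}$. By~\eqref{eq:mono} we have $\mu_{T'}\ge\nu/\lambda$. Therefore
\[
1-\rho_{T'}^2\ge\frac{\nu}{\lambda+\nu}\ge\frac{\nu}{\lambda(1+\nu)}=\frac{1-\rho_T}{2\lambda}.
\]
\end{Proof}

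For centralized GD, linear contraction of the distance is equivalent to quadratic growth~\cite{necoara}. The two bounds in~\eqref{eq:twosided} extend this equivalence to local GD.

\begin{Corollary}
\label{cor:iff}
(i) If all $T_i$ are finite, then $\rho_T<1$ if and only if $f\ge\mu\,d(\cdot,S)^2$ for some $\mu>0$.

(ii) We have $\rho_\infty<1$ if and only if $d(\cdot,S)\le\frac cm\sum_i d(\cdot,S_i)$ for some $c$. In that case $\rho_\infty^2\le1/(1+c^{-2})$.
\end{Corollary}

\begin{Proof}
By~\eqref{eq:twosided}, $\rho_T<1$ if and only if $\mu_T>0$. Smoothness and $\|\nabla f_i\|^2\le2L_if_i$ give $f_i(y)\le2f_i(z)+L_i\|y-z\|^2$. This inequality and the choice $z_i=y$ show that
\[
\avg\eta_if_i(y)\le E_T(y)\le\avg2\eta_iT_if_i(y),
\]
which proves (i). For (ii), the stated condition gives $E_\infty(y)\ge\avg d(y,S_i)^2\ge c^{-2}\dS{y}^2$. Conversely, given $x$, let $y$ be the mean of the points $P_{S_i}x$. Then
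\[
\avg d(x,S_i)^2\ge\|x-y\|^2+E_\infty(y)\ge\tfrac12\min\{1,\mu_\infty\}\,\dS{x}^2,
\]
so the condition holds for some $c$ when $\mu_\infty>0$.
\end{Proof}

\paragraph{Remark:} The condition in (ii) is the separation property of~\cite{zhangli}. There it yields a linear rate when combined with restricted strong convexity or with affine optimal sets. For convex losses and $T=\infty$, it is thus necessary and sufficient on its own.

\subsection{No Loss Relative to a Single Local Step}
When the baseline communicates after every step, the comparison holds with no loss at all.

\begin{Theorem}
\label{th:one}
If $2\le T_i\le\infty$ for all $i$, then $\rho_T\le\rho_1$.
\end{Theorem}

\begin{Proof}
Let $\tilde f=\avg\eta_if_i$, so that $M_1x=x-\nabla\tilde f(x)$. Fix $\rho\in(0,1]$ with $\rho\ge\rho_1$. Given $x\notin S$, let $p=P_Sx$ and $a=(x-p)/\|x-p\|$. Since $\langle\,\cdot-p,a\rangle\le0$ on $S$, for $s\ge0$ we have
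\[
s-\langle\nabla\tilde f(p+sa),a\rangle\le\dS{M_1(p+sa)}\le\rho s .
\]
Integrating in $s$ gives
\begin{equation}
\label{eq:qg}
2\tilde f(x)\ge(1-\rho)\dS{x}^2\qquad\text{for all }x.
\end{equation}

Keep $p=P_Sx$. The inequality $\langle\nabla f_i(z),z-p\rangle\ge f_i(z)+\frac1{2L_i}\|\nabla f_i(z)\|^2$ implies
\begin{equation}
\label{eq:first}
\|G_iz-p\|^2\le\|z-p\|^2-2\eta_if_i(z)\qquad\text{for all }z.
\end{equation}
By smoothness, for all $v$ and $z$,
\[
2\eta_if_i(v)\le2\eta_if_i(z)+2\eta_i\langle\nabla f_i(z),v-z\rangle+\|v-z\|^2\le2\eta_if_i(z)+\|v-G_iz\|^2 .
\]
Suppose that $T_i$ is finite, and take $z=G_i^{T_i-1}x$ and $y_i=G_iz$. Since $T_i\ge2$, we have $\|z-p\|\le\|G_ix-p\|$. Applying~\eqref{eq:first} at $z$ and at $x$, we obtain
\[
\|y_i-p\|^2-\|y_i-v\|^2+2\eta_if_i(v)\le\|z-p\|^2\le\|x-p\|^2-2\eta_if_i(x).
\]
The inequality between the outer terms extends to $T_i=\infty$ by taking limits. Its left side is affine in $y_i$. Averaging over $i$ and using~\eqref{eq:qg} twice, we find for $y=M_Tx$ that
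\[
\dS{y}^2-\|y-v\|^2+(1-\rho)\dS{v}^2\le\rho\,\dS{x}^2 .
\]
Choose $v=P_Sy+(y-P_Sy)/\rho$. Then $\dS{v}=\dS{y}/\rho$, and the left side equals $\dS{y}^2/\rho$. Hence $\dS{y}\le\rho\,\dS{x}$. Letting $\rho$ decrease to $\rho_1$ completes the proof.
\end{Proof}

\subsection{A Logarithmic Law for the Number of Rounds}
The factor $\rho_T$ describes the worst single round. A whole run can be much faster than $\rho_T$ predicts, and when convergence is sublinear $\rho_T=1$ carries no information. The next theorem compares the numbers of rounds directly.

\begin{Theorem}
\label{th:rounds}
Let $\lambda\ge1$, $T\le\lambda T'$ and $0<2\epsilon<R$. Then
\[
N_{T'}(R,2\epsilon)\le\Big\lceil2\big(\lambda N_T(R,\epsilon)+1\big)\big(1+\log\tfrac R\epsilon\big)\Big\rceil .
\]
\end{Theorem}

\begin{Proof}
We may assume that $N=N_T(R,\epsilon)$ is finite. If $N=0$, the left side is $0$, so let $N\ge1$. Suppose that $\|y-x^*\|\le R$ and $\dS{y}>\epsilon$. Applying~\eqref{eq:escape} $N$ times, starting from $x=y$, gives
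\begin{equation}
\label{eq:growth}
(\dS{y}-\epsilon)^2\le\|M_T^Ny-y\|^2\le NE_T(y)\le BE_{T'}(y),\qquad B:=\lambda N.
\end{equation}
Let $\|x_0-x^*\|\le R$, $x_k=M_{T'}^kx_0$ and $d_k=\dS{x_k}$. By Lemma~\ref{lm:key}, the iterates stay in this ball and $d_k$ is non-increasing. Suppose that $d_n>2\epsilon$. For $k<n$, write $D=d_{k+1}$ and $u=D-\epsilon$. Then~\eqref{eq:dist} and~\eqref{eq:growth} give $d_k^2\ge D^2+u^2/B$.

Put $h=u^2/((2B+1)D)$, so that $h\le u/(2B+1)$. Since
\[
(D+h)^2-D^2\le\frac{u^2}{2B+1}\Big(2+\frac1{2B+1}\Big)\le\frac{u^2}{B},
\]
we have $d_k\ge D+h$. For the increasing function $\Phi(s)=\log s-\epsilon/s$, it follows that
\[
\Phi(d_k-\epsilon)-\Phi(d_{k+1}-\epsilon)\ge\frac{h}{u+h}+\frac{\epsilon h}{u(u+h)}=\frac{u}{(2B+1)(u+h)}\ge\frac1{2B+2}.
\]
Summing over $k<n$ gives $n/(2B+2)<\log R-\Phi(\epsilon)=1+\log(R/\epsilon)$. So $d_n\le2\epsilon$ as soon as $n$ reaches the stated bound.
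\end{Proof}

\paragraph{Remark:} (1) Theorems~\ref{th:half} and~\ref{th:rounds} use $T'$ one round at a time. The bounds therefore remain valid when the numbers of steps are chosen adaptively, for example by a gradient threshold, provided that node $i$ always takes at least $T_i/\lambda$ steps.

(2) Power-law rates are inherited without the logarithm. Suppose that $N_T(R,\epsilon)=O(\epsilon^{-\beta})$ with $\beta>0$. Using~\eqref{eq:growth} with $\epsilon=\dS{y}/2$ gives $E_{T'}(y)\ge c\,\dS{y}^{2+\beta}$ on the ball. By~\eqref{eq:dist}, passing from distance $s$ to $s/2$ takes $O(1+s^{-\beta})$ rounds, so $N_{T'}(R,\epsilon)=O(\epsilon^{-\beta})$. In particular, all finite $T$ have the same exponent.

(3) The comparisons do not hold uniformly over the range $\eta_i<2/L_i$ allowed in~\cite{zhangli}. For $f_1(x)=x^2/2$, $f_2=0$ and $\eta_1\uparrow2$, we have $\rho_1\to0$ and $\rho_2\to1$.

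\section{Beyond Quadratics: Matching Examples}
\label{sec:lower}
For quadratic losses with Hessians $H_i$, the linear part $\avg(I-\eta_iH_i)^{T_i}$ of $M_T$ is positive semidefinite and decreases with $T$, so $\rho_T$ is monotone. We now show that piecewise quadratic losses already attain the bounds of Sec~\ref{sec:upper}. In our examples the local run first \emph{overshoots} its final destination, which speeds up the averaged method. The later local steps undo the overshoot. All examples have $L_i=\eta_i=1$ and $S=\{0\}$.

\subsection{Steering Gradient Descent}
Convex counterexamples are often built from nested convex sets~\cite{boltepauwels}. We need only an elementary version, in which widely separated weights make GD visit the sets one at a time.

\begin{Lemma}
\label{lm:nested}
Let $K_1\supseteq\dots\supseteq K_J$ be closed convex cones, and let $\delta\in(0,1)$. There are weights $c_j>0$ and integers $t_1<\dots<t_J$, depending only on $J$ and $\delta$, with the following properties. The loss $g=\frac12\sum_jc_j\,d(\cdot,K_j)^2$ is convex and $1$-smooth with optimal set $K_J$. The map $G=I-\nabla g$ is positively homogeneous, and
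\[
\|G^{t_j}x-P_{K_j}\cdots P_{K_1}x\|\le\delta\|x\|\qquad\text{for all }x\text{ and }j.
\]
For $j=J$ the estimate also holds with any $t\in[t_J,\infty]$ in place of $t_J$.
\end{Lemma}

\begin{Proof}
Let $c_1=1/2$. Given $c_j$, choose an integer $s_j$ with $(1-c_j)^{s_j}\le\delta/(2J)$, and set $c_{j+1}=\min\{c_j/2,\ \delta/(4Js_j)\}$ and $t_j=s_1+\dots+s_j$. Then $\sum_jc_j\le1$ and $\nabla g=\sum_jc_j(I-P_{K_j})$, which gives the properties of $g$ and the homogeneity of $G$.

Let $p_0=x$ and $p_j=P_{K_j}p_{j-1}$. Fix $j$ and consider the points $y_s=p_j+(1-c_j)^s(p_{j-1}-p_j)$. They lie in $K_l$ for all $l<j$, their projection onto $K_j$ is $p_j$, and their norms are at most $\|x\|$. Hence
\[
\|Gy_s-y_{s+1}\|\le\sum_{l>j}c_l\|x\|\le2c_{j+1}\|x\|.
\]
Since $G$ is nonexpansive and $\|p_{j-1}-p_j\|\le\|x\|$, we get
\[
\|G^{s_j}p_{j-1}-p_j\|\le\big(2c_{j+1}s_j+(1-c_j)^{s_j}\big)\|x\|\le\tfrac{\delta}{J}\|x\|.
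\]
These errors add up over $j$, again by nonexpansiveness. The last claim holds because $Gp_J=p_J$.
\end{Proof}

Many small projections approximate a rotation. This is an instance of Moreau's catching-up scheme~\cite{moreau}, and the same effect drives Hundal's counterexample for alternating projections~\cite{hundal}. Given an orthonormal pair $(a,b)$, write
\[
x=\ell(\cos\varphi\,a+\sin\varphi\,b)+x^\perp,\qquad\ell\ge0,\quad x^\perp\perp a,b.
\]
For $\theta\in[0,\pi]$, let $W_\theta$ be the polyhedral cone of points that can be written with $0\le\varphi\le\theta$. For $x\in W_\pi$, let $x(\theta)$ be obtained from $x$ by replacing $\varphi$ with $\min\{\varphi,\theta\}$.

\begin{Lemma}
\label{lm:turn}
Let $K$ be a closed convex cone and $\omega\in[0,\pi)$. For $0\le j\le J$, put $\theta_j=\pi-j(\pi-\omega)/J$ and $K_j=K\cap W_{\theta_j}$. If $x\in W_\pi$ and the arc $\{x(\theta):\omega\le\theta\le\pi\}$ lies in $K$, then
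\[
\|P_{K_J}\cdots P_{K_0}x-x(\omega)\|\le\tfrac{\pi^2}{2J}\|x\|.
\]
\end{Lemma}

\begin{Proof}
We have $x=x(\theta_0)\in K_0$. By nonexpansiveness, it suffices to show that $P_{K_j}x(\theta_{j-1})$ is within $\pi^2\|x\|/(2J^2)$ of $x(\theta_j)$. This is trivial if $\varphi\le\theta_j$. Otherwise put $s=\min\{\varphi,\theta_{j-1}\}-\theta_j\in(0,\pi/J]$ and $\xi=-\sin\theta_j\,a+\cos\theta_j\,b$. We have $\langle\xi,\cdot\rangle\le0$ on $K_j$, with equality at $x(\theta_j)\in K_j$. So the point $x(\theta_j)+\ell\sin s\,\xi$ projects onto $x(\theta_j)$. Its distance from $x(\theta_{j-1})$ is $\ell(1-\cos s)\le\pi^2\|x\|/(2J^2)$.
\end{Proof}

We call this list of cones a \emph{turn in the plane $(a,b)$ to the angle $\omega$}. Its last cone $K\cap W_\omega$ can serve as the cone $K$ of another turn, and the combined list is still nested. The errors of successive turns add up and can be made as small as we like. Lemma~\ref{lm:nested} then converts the list into a single loss.

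\subsection{Reflection: Sharpness of the Half-Angle Law}
A half-turn through an extra dimension acts as a reflection. The next lemma uses this to make a node overshoot its optimal ray.

\begin{Lemma}
\label{lm:gadget}
Let $\alpha\in(0,\pi/4]$, $\omega\in(0,\pi)$ and $\delta>0$. Let $(v_1,v_2,v_3)$ be orthonormal in $\R^d$, and put $u(\varphi)=\cos\varphi\,v_1+\sin\varphi\,v_2$. For $x\in\R^d$, let $x'$ be its projection onto $\R v_1+\R v_2+\R_+v_3$, and let $\beta\in[0,\pi]$ be the angle between $x'$ and $u(\alpha)$ (arbitrary if $x'=0$). There is a loss as in Lemma~\ref{lm:nested}, with optimal set $\R_+u(\alpha)$, such that for all $x$ and all $T'\in[T_0,\infty]$,
\[
\big\|G^Tx-\|x'\|\,u(\alpha+\min\{\beta,\omega\})\big\|\le\delta\|x\|,\qquad
\big\|G^{T'}x-\|x'\|\,u(\alpha)\big\|\le\delta\|x\|.
\]
The integers $T<T_0$ do not depend on the triple $(v_1,v_2,v_3)$.
\end{Lemma}

\begin{Proof}
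Start with $K=\mathrm{span}(v_1,v_2,v_3)$ and turn in the plane $(u(\alpha+\pi/2),v_3)$ to the angle $0$. The first projection sends $x$ to $x'$. The arc then rotates $x'$ about the axis $u(\alpha)$ and ends at $\|x'\|u(\alpha+\beta)$. The last cone is the half-plane generated by the vectors $u(\alpha+\varphi)$ with $0\le\varphi\le\pi$.

Next turn in the plane $(u(\alpha),u(\alpha+\pi/2))$, first to the angle $\omega$ and then to the angle $0$. Each arc lies in the current cone. The two arcs end at $\|x'\|u(\alpha+\min\{\beta,\omega\})$ and $\|x'\|u(\alpha)$, and the last cone is $\R_+u(\alpha)$. Apply Lemmas~\ref{lm:turn} and~\ref{lm:nested}, and let $T$ and $T_0$ be the times at which the second and third turns end.
\end{Proof}

\begin{Theorem}
\label{th:sharphalf}
For every $\alpha\in(0,\pi/4]$ and $\delta>0$, there are piecewise quadratic losses satisfying Assumption~\ref{ass} and integers $T<T_0$ such that
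\[
\rho_T\le\cos2\alpha+\delta\qquad\text{and}\qquad\rho_{T'}\ge\cos\alpha-\delta\quad\text{for all }T'\in[T_0,\infty].
\]
If $\alpha\le\pi/5$, two nodes in $\R^3$ suffice.
\end{Theorem}

\begin{Proof}
First let $\alpha\le\pi/5$. Use Lemma~\ref{lm:gadget} with $\omega=2\alpha$ for the two triples $(e_1,\pm e_2,e_3)$. The two optimal rays form the angle $2\alpha$, so $S=\{0\}$. The point $x'$ is the same for both nodes, and the triangle inequality for angles gives $\beta_++\beta_-\ge2\alpha$. Up to an error $\delta\|x\|$, the norm of $M_Tx$ is $\|x'\|\,|\cos\sigma|$, where
\[
\sigma=\alpha+\tfrac12\big(\min\{\beta_+,2\alpha\}+\min\{\beta_-,2\alpha\}\big)\in[2\alpha,3\alpha]\subseteq[2\alpha,\pi-2\alpha].
\]
Hence $\rho_T\le\cos2\alpha+\delta$. For $T'\ge T_0$ we have $\|M_{T'}e_1-\cos\alpha\,e_1\|\le\delta$, so $\rho_{T'}\ge\cos\alpha-\delta$.

For general $\alpha$, take $m\ge2$ nodes in $\R^{m+2}$ with basis $e_0,\dots,e_{m+1}$. Give node $i$ the triple $(e_0,e_i,e_{m+1})$, with $\omega=\alpha$ and accuracy $\delta'$. Again $S=\{0\}$. Let $\|x\|=1$, and let $\hat x$ be the projection of $x$ onto $\mathrm{span}(e_0,e_{m+1})$. For node $i$, the points $x$ and $\hat x+\langle x,e_i\rangle e_i$ have the same projection $x'$. Lemma~\ref{lm:gadget} and nonexpansiveness therefore give
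\[
\|G_i^Tx-G_i^T\hat x\|\le2\delta'+|\langle x,e_i\rangle|.
\]
The point $\hat x'$ is the same for all nodes, and its angle $\beta$ is at least $\alpha$. So $G_i^T\hat x$ is within $\delta'$ of $\|\hat x'\|(\cos2\alpha\,e_0+\sin2\alpha\,e_i)$. Averaging over $i$ yields
\[
\|M_Tx\|\le\cos2\alpha+2m^{-1/2}+3\delta'.
\]
Also $\langle M_{T'}e_0,e_0\rangle\ge\cos\alpha-\delta'$ for $T'\ge T_0$. It remains to take $m$ large and $\delta'$ small. All cones are polyhedral, so the losses are piecewise quadratic.
\end{Proof}

\paragraph{Remark:} (1) In the two-node example the slowdown lasts for the whole run. The limits $G_i^\infty e_1$ lie on the optimal rays and are mirror images. Hence $M_\infty e_1=\gamma\cos\alpha\,e_1$ with $\gamma\ge1-\delta$, and $M_\infty^ne_1=(\gamma\cos\alpha)^ne_1$. Since $\log\cos2\alpha/\log\cos\alpha\to4$ as $\alpha\to0$, exact local minimization can roughly quadruple the number of rounds already in $\R^3$.

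(2) No comparison is possible from a single prescribed starting point, which is why $\rho_T$ and $N_T$ take the worst one. Use the same two triples with $\omega=\pi/2-\alpha$, and start at $e_3$. After $T$ steps the nodes are near $e_2$ and $-e_2$, so $\|M_Te_3\|\le\delta$. On the other hand, $\|M_\infty^ne_3\|\ge((1-\delta)\cos\alpha)^n$, and $\alpha$ and $\delta$ can be arbitrarily small.

\subsection{Sorting: Sharpness of the Logarithmic Law}
Exchanging two coordinates is a reflection, so a sequence of turns can carry out one pass of a sorting algorithm. Averaging two such passes deletes one coordinate in each round.

\begin{Theorem}
\label{th:sharprounds}
For every integer $q\ge1$ and $0<2\epsilon<R$, there are two piecewise quadratic losses on $\R^{2q+1}$ satisfying Assumption~\ref{ass} and an integer $T$ such that
\[
N_T(R,\epsilon)\le q+\log_2\tfrac R\epsilon+3\qquad\text{and}\qquad N_{T'}(R,2\epsilon)\ge2q\log\tfrac R{2\epsilon},
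\]
for $T'=\infty$ and for all sufficiently large finite $T'$.
\end{Theorem}

\begin{Proof}
Use coordinates $z_0,\dots,z_q,w_1,\dots,w_q$, with basis vectors $e_0,\dots,e_q,e_1',\dots,e_q'$. We omit $w$ when it vanishes. Put
\[
D=\{z_1\ge\dots\ge z_q\ge0,\ w=0\},\qquad C=D\cap\{z_0\ge z_1\}.
\]
For $z\in D$, let $\Sigma z\in C$ be the decreasing rearrangement of $(\max\{z_0,0\},z_1,\dots,z_q)$. Let $Q$ be the reflection that changes the sign of $z_0$.

\emph{The losses.} Starting from $K=\R^{2q+1}$, for $k=1,\dots,q$ turn in the plane $((e_{k-1}-e_k)/\sqrt2,\ e_k')$ to the angle $0$. The $k$-th turn ends with the cone
\[
C_k=\{z_0\ge\dots\ge z_k,\ w_1=\dots=w_k=0\}.
\]
For a point with $w=0$, the $k$-th arc is constant if entries $k-1$ and $k$ are in decreasing order. Otherwise it is a half-circle that exchanges them, and entry $k-1$ stays between the two values.

We claim that, starting from $z\in D$, the $k$-th arc lies in the current cone and leaves entries $0,\dots,k$ sorted. This is clear for $k=1$. For $k\ge2$, entries $0,\dots,k-1$ are by induction the sorted list of $z_0,\dots,z_{k-1}$. All of these numbers except possibly $z_0$ are at least $z_k$. Hence entry $k-2$ is at least as large as entries $k-1$ and $k$. The arc therefore stays in $C_{k-1}$, and the claim follows.

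Append the cone $C\subseteq C_q$. On a sorted vector, $P_C$ takes the positive part of each entry. So the projections listed so far map $\R^{2q+1}$ into $C$ and approximate $\Sigma$ on $D$.

Finally, let $a=(1,\dots,1)/\sqrt{q+1}$ and $y=(1,\dots,1,0)$, both in $C$. Let $b$ be the unit vector along $y-\langle y,a\rangle a$. Turn in the plane $(a,b)$ to the angle $0$, and append the cone $\R_+a$. The arc of $y$ consists of nonnegative combinations of $y$ and $a$, so it lies in $C$. It ends at $\|y\|a$.

Let $f_1$ be the loss that Lemma~\ref{lm:nested} gives for this list, and let $T$ be the time attached to the cone $C$. Put $f_2=f_1\circ Q$. Then $S=\R_+a\cap\R_+Qa=\{0\}$. We arrange that the total approximation error at an input $x$ is at most $\delta\|x\|$, with $\delta$ chosen below.

\emph{Stopping after $T$ steps is fast.} The map $A=\frac12(\Sigma+Q\Sigma Q)$ sends $D$ into $D$ and fixes $0$. It is nonexpansive because sorting is. For $z\in D$,
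\[
|(Az)_0|=\tfrac12\big|\max\{z_0,z_1\}-\max\{-z_0,z_1\}\big|\le\tfrac12|z_0|,
\]
and
\[
A(0,z_1,\dots,z_q)=(0,z_2,\dots,z_q,0).
\]
Thus $A^kz$ is within $2^{-k}\|z\|$ of $D\cap\{z_0=0\}$, and $A^q$ vanishes on that set. It follows that $\|A^{k+q}z\|\le2^{-k}\|z\|$.

Let $\|x\|\le R$. Then $M_Tx$ is within $\delta R$ of a point $z\in\frac12(C+QC)\subseteq D$ with $\|z\|\le R$. On $D$ we have $\|M_Tz'-Az'\|\le\delta\|z'\|$. By nonexpansiveness,
\[
\|M_T^{k+q+1}x\|\le2^{-k}R+(k+q+1)\delta R.
\]
For $k=\lceil\log_2(2R/\epsilon)\rceil$ and small $\delta$, this is at most $\epsilon$. This proves the bound on $N_T$.

\emph{Running to completion is slow.} Let $x_0=\frac R{\sqrt q}(0,1,\dots,1)$, so that $\Sigma x_0=\frac R{\sqrt q}y$. The limit $G_1^\infty x_0$ lies on the ray $\R_+a$ and is within $\delta R$ of $Ra$. So it equals $\gamma Ra$ with $\gamma\ge1-\delta$. By symmetry $G_2^\infty x_0=\gamma RQa$, and hence
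\[
M_\infty x_0=\gamma\sqrt{\tfrac q{q+1}}\;x_0 .
\]
Since $\log(1+1/q)<1/q$, this factor is at least $\exp(-1/(2q))$ when $\delta$ is small. By homogeneity, $\|M_\infty^nx_0\|>2\epsilon$ for every $n<2q\log(R/(2\epsilon))$. The nonexpansive maps $M_{T'}$ converge pointwise to $M_\infty$, so these finitely many strict inequalities also hold for all large $T'$.
\end{Proof}

\paragraph{Remark:} (1) By Theorems~\ref{th:rounds} and~\ref{th:sharprounds}, as $N_T(R,\epsilon)$ grows, the limit superior of the largest possible ratio $N_{T'}(R,2\epsilon)/N_T(R,\epsilon)$ lies between $2\log(R/\epsilon)-2\log2$ and $2\log(R/\epsilon)+2$.

(2) The examples satisfy all the hypotheses used for linear convergence in~\cite[Sec 2.2]{zhangli}. Indeed, $g\ge\frac{c_J}2d(\cdot,K_J)^2$ and convexity give restricted strong convexity. The separation property follows from $S=\{0\}$ by homogeneity and compactness.

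(3) The weights in Lemma~\ref{lm:nested} are widely separated, so $T$ and $T'/T$ are very large in these examples. We do not claim that the bounds are sharp for a prescribed pair $(T,T')$, and Theorem~\ref{th:one} shows that the half-angle law is not sharp for $T=1$.

\section{Consequences for the Trade-off between Communication and Optimization}
\label{sec:tradeoff}
We adopt the cost model of~\cite[Sec 4]{zhangli}. All nodes take the same number $T$ of steps, a communication costs $1$, and a local step costs $r\in(0,1]$. One round thus costs $1+rT$. Zhang and Li minimize an upper bound on the total cost, and their choice of $T$ depends on the decay rate of the local gradients. Our comparison theorems allow one to compete with the \emph{true} cost of the best $T$, using no information about the losses.

\begin{Theorem}
\label{th:cost}
Let $T^\circ=\lceil1/r\rceil$. For every finite $T$ and $0<2\epsilon<R$,
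\[
\frac{1+rT^\circ}{1-\rho_{T^\circ}}\le12\,\frac{1+rT}{1-\rho_T},
\]
where $1/0=\infty$, and
\[
(1+rT^\circ)N_{T^\circ}(R,2\epsilon)\le15\big(1+\log\tfrac R\epsilon\big)(1+rT)N_T(R,\epsilon).
\]
\end{Theorem}

\begin{Proof}
The number $\lambda=1+rT$ satisfies $\lambda\ge1$ and $T\le\lambda T^\circ$. Moreover $1+rT^\circ\le3$. The first claim now follows from~\eqref{eq:half}. The second is trivial if $N=N_T(R,\epsilon)$ is $0$. If $N\ge1$, the bound of Theorem~\ref{th:rounds} is at most $5\lambda N(1+\log(R/\epsilon))$.
\end{Proof}

\paragraph{Remark:} Spending about as much on computation as on communication in each round is therefore within a constant factor of the best cost per unit of contraction, on every problem. It is within a logarithmic factor of the best total cost. For this rule the logarithm cannot be removed: fix the example of Theorem~\ref{th:sharprounds} with $q$ large, and let $r\to0$.

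\section{Conclusion}
We compared different numbers of local steps on one and the same smooth convex problem with a common minimizer. More local work can increase communication, even for piecewise quadratic losses on two nodes. The damage is limited by two universal laws: the contraction angle is at worst halved, and the number of rounds grows at worst by a logarithmic factor. Both laws are attained. They come from two inequalities linking a round of local GD to a proximal average, which also characterize linear contraction and justify a simple rule for choosing $T$. The best comparison for a prescribed pair $(T,T')$ remains open, as does the smallest $T$ at which monotonicity of $\rho_T$ can fail.

\end{document}
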